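# Index-Based Threshold Scheduling for Remote Inference under Exogenous Two-Way Delay with Arbitrary Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stop-and-wait link feeding a remote predictor whose error is a bounded, possibly non-monotonic function of the Age of Information. Ari, Shisher, Uysal, and Sun derived an index-based threshold policy for this system when the two-way delay is driven by an observed, finite-state, ergodic Markov chain. We show that the threshold structure requires no Markov, stationarity, or ergodicity assumption. The delays of successive packets may have any known joint law, provided that they are reported to the transmitter and are unaffected by its decisions. If the error function has a Cesàro limit, or if the delays are uniformly integrable, the minimum time-average error is attained by a randomized index-based threshold policy with slowly growing caps on its waiting times. Its threshold moves by at most $\epsilon_i$ at the $i$-th packet, for any prescribed positive sequence with $i\epsilon_i\to\infty$. This rate is sharp: on a channel with three delay values, every threshold that moves by $O(1/i)$, or that converges, is strictly suboptimal. In general, the optimal thresholds are obtained non-constructively. For stationary ergodic delays with finite mean, including hidden Markov delays, we determine the optimal value from a scalar equation. A constant threshold is then optimal whenever this value is below the lower Cesàro limit of the error function.

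**Index Terms:** Remote Inference, Age of Information, Two-way Delay, Non-stationary Delay, Hidden Markov Delay, Threshold Policies.

## I. Introduction

Networks that combine terrestrial and satellite links produce delays with complicated memory. Routes are reassigned, congestion persists over many time scales, and the network itself changes during the life of a connection. An end host can measure the resulting delays, but it can seldom identify a state that summarizes them. It is therefore important to know which scheduling principles depend on a particular delay model.

We study this question for remote inference, where a receiver predicts a time-varying target from the last sample delivered to it. The Age of Information (AoI) [5] is the time since that sample was generated. The inference error is a function of the AoI, and this function need not be monotonic [3], [4]. A goal-oriented scheduler must therefore choose both when to transmit and how old a sample to send.

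For non-decreasing age penalties, optimal waiting policies are known under Markov delay [6], IID delay [7], and IID two-way delay [8], [9]. Thresholds can also be learned online when an IID delay law is unknown [8], [10], and the learning can be restarted at detected change points [11]. For non-monotonic penalties and IID delay, the selection-from-buffer model and its index-based threshold policy were developed in [3], [4].

The closest works are [1] and its extended version [2]. Both assume that an ergodic finite-state Markov chain makes one transition per packet, determines the delay distributions, and is revealed in each acknowledgment (ACK). The policy of [1, Theorem 2] transmits when an index reaches a constant threshold equal to the optimal average error. In [2], the buffer position is given in closed form and packet length selection is added. Both proofs solve a Bellman equation on the observed state. No such stationary equation is available for a general delay process, and to our knowledge the optimality of threshold policies in that setting has not been established.

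We retain the bounded error function, the stop-and-wait operation, and the packet-indexed exogenous delays of [1]. We assume that the delay law is known and that past delays are reported. The contributions are as follows.

- We convert any causal policy with bounded waiting times into an index-based threshold policy. Over $N$ slots, the conversion adds $O(\sqrt N)$ to the expected cumulative error. This holds for every delay process, even one with infinite mean (Theorem 1).
- We prove that a randomized index-based threshold policy with capped waiting times is exactly optimal whenever the error function has a Cesàro limit or the delays are uniformly integrable. Its threshold can be required to move at any rate $\omega(1/i)$ (Theorem 2). The rate $O(1/i)$ is insufficient, and so are constant thresholds (Theorem 4).
- For stationary ergodic delays with finite mean, we determine the optimal value. Outside a degenerate case, we give an explicit optimal policy with a constant threshold (Theorem 3). It reduces to the policies of [1] and [2, Theorem 1] for an observed Markov chain.

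The index, and the treatment of one inter-delivery interval at a time, come from [1]–[4]. Our threshold update adapts the virtual-queue method for renewal systems [12], [13], and its analysis uses the telescoping argument of online gradient descent [14]. Here the virtual queue measures the offset between the clocks of two policies. Controlling this offset allows a comparison at every time horizon without stationarity.

## II. System Model and Problem Formulation

Time is slotted. At slot $t$, the transmitter holds the samples $X_t,\ldots,X_{t-B+1}$. Packet $i=1,2,\ldots$ is submitted at slot $S_i$, with $S_1=0$. It carries $X_{S_i-b_i}$, where $b_i\in\mathcal B=\{0,\ldots,B-1\}$. It is delivered at $D_i=S_i+T_i$, and its ACK arrives at $A_i=D_i+F_i$. The delays $T_i,F_i$ are finite positive integers, and $R_i=T_i+F_i$ is the round-trip time.

After the ACK, the scheduler waits $\tau_i\in\{0,1,\ldots,\infty\}$ slots, so that $S_{i+1}=A_i+\tau_i$. We call $[D_i,D_{i+1})$ the $i$-th *interval*. The AoI is

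$$\Delta(t)=t-S_i+b_i,\qquad D_i\le t<D_{i+1}.\tag{1}$$

Before $D_1$, it equals $\Delta(0)+t$ for a fixed $\Delta(0)\ge1$.

The inference error at AoI $\delta$ is $h(\delta)$. Throughout the paper, $|h(\delta)|\le M$ for some $M>0$. Set $h(0)=0$ and define

$$H(n)=\sum_{k=0}^{n-1}h(k),\qquad \ell=\liminf_{n\to\infty}\frac{H(n)}{n}.$$

The channel information available at $A_i$ is a $\sigma$-field $\mathcal F_i$, where $\mathcal F_0\subseteq\mathcal F_1\subseteq\cdots$. We assume that $(T_i,F_i)$ is $\mathcal F_i$-measurable, which a time stamp in the ACK ensures. Any other side information may be included. The channel is *exogenous*: the sequence $(T_i,F_i)$ and the filtration $(\mathcal F_i)$ are the same under all policies. Their law is known and otherwise arbitrary.

The scheduler may use a uniform random seed $U$ that is independent of the channel. Let $\mathcal G_i=\mathcal F_i\vee\sigma(U)$. A causal policy is a sequence $\pi=(b_i,\tau_i)_{i\ge1}$ in which $b_i$ is $\mathcal G_{i-1}$-measurable and $\tau_i$ is $\mathcal G_i$-measurable. Let $\Pi$ be the set of causal policies, and let $J_N(\pi)=\sum_{t=0}^{N-1}h(\Delta(t))$. As in [1], the problem is

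$$h_{opt}=\inf_{\pi\in\Pi}\bar J(\pi),\qquad \bar J(\pi)=\limsup_{N\to\infty}\frac1N\,\mathbb E[J_N(\pi)].\tag{2}$$

Our main theorem uses the following condition.

**Condition C.** At least one of the following holds:

- (a) $H(n)/n$ converges.
- (b) The family $\{R_i\}$ is uniformly integrable.

Case (a) holds whenever $h(\delta)$ has a limit, and it places no restriction on the delays. Case (b) holds whenever an arbitrary state sequence selects among finitely many delay distributions with finite means. In particular, it covers the model of [1].

## III. Optimal Scheduling Policy

We solve (2) in two steps. The first converts a given policy into a threshold policy. The second applies this conversion to a suitably constructed optimal policy.

Suppose that packet $i$ uses buffer position $b$ and is followed by a finite waiting time $\tau$. The error accumulated in the $i$-th interval, less a credit of $\beta$ per slot, is

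$$\Lambda_i(b,\tau;\beta)=H(b+R_i+\tau+T_{i+1})-H(b+T_i)-\beta(F_i+\tau+T_{i+1}).\tag{3}$$

Because $H$ is $M$-Lipschitz, the effect of a decision is bounded regardless of the delays:

$$|\Lambda_i(b,\tau;\beta)-\Lambda_i(b',\tau';\beta)|\le 2MB+(M+|\beta|)\,|\tau-\tau'|.\tag{4}$$

For $w\in\{0,1,\ldots,\infty\}$, define the index function

$$\gamma_i(\delta,w)=\inf_{\nu\in\mathbb Z,\ 1\le\nu\le w}\ \frac1\nu\sum_{k=0}^{\nu-1}\mathbb E\big[h(\delta+T_{i+1}+k)\,\big|\,\mathcal F_i\big],\tag{5}$$

with $\gamma_i(\delta,0)=+\infty$.

An *index-based threshold policy* is specified by deterministic caps $W_i\in\{1,2,\ldots,\infty\}$ and real $\mathcal G_{i-1}$-measurable thresholds $\beta_i$. Its waiting time is $\tau_i=\theta_i(\Delta(A_i))=\theta_i(b_i+R_i)$, where

$$\theta_i(\delta)=\min\{k\ge0:\ \gamma_i(\delta+k,W_i-k)\ge\beta_i\}\tag{6}$$

and $\min\emptyset=\infty$. Its buffer position is

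$$b_i=\arg\min_{b\in\mathcal B}\ \mathbb E\big[\Lambda_i(b,\theta_i(b+R_i);\beta_i)-\Lambda_i(0,0;\beta_i)\,\big|\,\mathcal G_{i-1}\big],\tag{7}$$

with ties resolved toward the smallest $b$. Thus one scalar controls both decisions. For finite caps, (4) shows that (7) is well defined. Infinite caps occur only in Theorem 3, where we verify integrability, and in Section IV, where $B=1$.

**Theorem 1.** *Consider any delay process as in Section II. Let $(W_i)$ be non-decreasing positive integers, and let $(\eta_i)$ be non-increasing positive numbers with $\eta_iW_i\le M$. Let $\pi=(b_i,\tau_i)\in\Pi$ satisfy $\tau_i\le W_i$ for all $i$. Let $\hat\pi=(\hat b_i,\hat\tau_i)$ be the index-based threshold policy with caps $W_i$ and thresholds*

$$\beta_1=0,\qquad \beta_{i+1}=\beta_i+\eta_i(\tau_i-\hat\tau_i).\tag{8}$$

*Then $|\beta_i|\le2M$ for all $i$, and for every $N\ge1$,*

$$\mathbb E\Big[\max_{0\le s\le N}\big(J_s(\hat\pi)-J_s(\pi)\big)\Big]\le\frac{6M^2}{\eta_N}+\frac12\sum_{i=1}^N\eta_iW_i^2+11M(B+W_N)\sqrt N.\tag{9}$$

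*In particular, if $W_i=W$ and $\eta_i=M/(W\sqrt i)$, the bound is at most $18M(B+W)\sqrt N$.*

*Proof sketch.* Since the channel is exogenous, the scheduler can compute the decisions of $\pi$ while executing $\hat\pi$. In each interval, $\hat\pi$ minimizes the conditional mean of (3). The update (8) raises the threshold when $\hat\pi$ waits less than $\pi$, and lowers it when $\hat\pi$ waits more. This keeps the two sequences of delivery times close and makes the credits telescope. Appendix A contains the full proof. ∎

The maximum in (9) is inside the expectation. Hence the two policies are compared on the same sample path and at all horizons simultaneously.

We now state the main result, in which competing policies may wait arbitrarily long.

**Theorem 2.** *Suppose that Condition C holds. Let $(\epsilon_i)$ be any positive deterministic sequence with $i\epsilon_i\to\infty$. Then the infimum in (2) is attained by an index-based threshold policy, possibly randomized, with finite caps $W_i\to\infty$ and thresholds satisfying*

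$$|\beta_i|\le2M,\qquad|\beta_{i+1}-\beta_i|\le\epsilon_i\quad\text{for all }i.\tag{10}$$

*The caps depend only on $M$ and $(\epsilon_i)$.*

*Proof.* See Appendix B. ∎

Theorem 2 separates two roles of delay memory. The conditional law of the next two packets' delays enters through (5) and (7). Everything relevant about the more distant future is carried by one scalar, whose increments can be as small as $(\log\log i)/i$. The thresholds are built from a minimizing sequence for (2), so the theorem identifies the structure of an optimal policy without supplying an algorithm for finding it.

In the stationary ergodic case, we can be explicit. Let $\omega_i=(T_i,F_i,O_i)$, $i\in\mathbb Z$, where $O_i$ is optional side information. Let $\mathcal F_i=\sigma(\omega_0,\ldots,\omega_i)$ and $\mathcal F_i^-=\sigma(\omega_j:j\le i)$. For $\beta<\ell$, define

$$g_i^-(\beta)=\min_{b\in\mathcal B}\mathbb E\Big[\min_{0\le\tau<\infty}\mathbb E\big[\Lambda_i(b,\tau;\beta)\,\big|\,\mathcal F_i^-\big]\,\Big|\,\mathcal F_{i-1}^-\Big],\qquad\Phi(\beta)=\mathbb E[g_1^-(\beta)].\tag{11}$$

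**Theorem 3.** *Suppose that $(\omega_i)$ is stationary and ergodic and that $\mathbb E[R_1]<\infty$. Then $\Phi$ is finite, concave, and strictly decreasing on $(-\infty,\ell)$.*

*i) If $\Phi$ has a root $\beta^*<\ell$, then $h_{opt}=\beta^*$. The index-based threshold policy with $\beta_i=\beta^*$ and $W_i=\infty$ for all $i$ is optimal.*

*ii) Otherwise, $h_{opt}=\ell$.*

*Both conclusions remain valid, with the same $\Phi$, after conditioning on an event in $\mathcal F_0$ of positive probability.*

*Proof.* See Appendix C. ∎

In the model of [1], take $O_i$ to be the channel state $c_i$, and condition on $c_0$. Then $\gamma_i(\delta,\infty)$ is the index $\gamma(\delta,c_i)$ of [1]. The rule (7) depends only on $c_{i-1}$ and agrees with [2, Theorem 1]. The time stamps are not used.

If the state is hidden, Theorem 3 applies without side information. Writing $Q_c$ for the forward delay in state $c$, the index becomes

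$$\gamma_i(\delta,\infty)=\inf_{\nu\ge1}\frac1\nu\sum_{k=0}^{\nu-1}\sum_c\mathbb P(c_{i+1}=c\mid\mathcal F_i)\,\mathbb E[h(\delta+Q_c+k)].$$

Case ii) must be separated from case i) even for constant delays. Take $h(\delta)=1/\delta$ and $B=T_i=F_i=1$. Then $h_{opt}=\ell=0$, and the uncapped index is identically zero. The threshold $h_{opt}$ therefore prescribes zero waiting, which has average error $3/4$. Thus the rule in [1, Theorem 2] needs a proviso such as $h_{opt}<\ell$. Theorem 2 above covers this degenerate case as well.

## IV. Results for a Non-stationary Channel

This section analyzes one channel exactly, in order to show that the rate in Theorem 2 cannot be improved to $O(1/i)$. Let $B=1$ and $F_i=1$, and take the following error function.

| AoI $\delta$ | 1, 2 | 3 | 4 to 8 | 9 to 18 | 19 | 20 and above |
|---|---|---|---|---|---|---|
| $h(\delta)$ | 0 | 1 | 6 | 13 | 2 | 13 |

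Call a packet *fast*, *neutral*, or *slow* if its forward delay is $1$, $4$, or $9$, respectively. The packets form consecutive blocks. Block $k$ begins with $m_k=k!$ neutral packets and ends with a *test*. According to an independent fair coin, the test consists of either $11m_k$ fast packets or $2m_k$ slow packets. Let $\mathcal F_i=\sigma(T_1,\ldots,T_i)$. Both parts of Condition C hold.

**Theorem 4.** *For this channel, $h_{opt}=6$. An index-based threshold policy, with any caps, has $\bar J>6$ if its thresholds converge almost surely, or if $\sup_i i|\beta_{i+1}-\beta_i|<\infty$ almost surely.*

*Proof.* See Appendix D. ∎

After a fast packet the scheduler should not wait, which requires $\beta_i\le1$. After a slow packet it should wait one slot, which requires $\beta_i>2$. The type of a test is unknown until the test begins. A threshold with increments $O(1/i)$ needs a positive fraction of the elapsed time to cross this gap, so the resulting loss does not average out.

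## V. Conclusion

For bounded inference error and known exogenous two-way delays, index-based threshold policies remain optimal under arbitrary delay memory, subject to Condition C. The general result permits randomization, caps on waiting, and a moving threshold. Every rate of motion $\omega(1/i)$ suffices, whereas $O(1/i)$ does not. For stationary ergodic delays with finite mean, a constant threshold is optimal when $h_{opt}<\ell$. Our analysis does not cover channels whose delays depend on the scheduler's decisions. Examples are channels that evolve during the waiting time and the variable packet lengths of [2].

## Appendix A: Proof of Theorem 1

We begin with the optimality of (6) and (7) within one interval. This is the argument of [1], [2], with conditioning on the whole history.

**Lemma 1.** *For integers $0\le\tau\le W_i$, let*

$$u_\delta(\tau)=\sum_{k=0}^{\tau-1}\big(\mathbb E[h(\delta+T_{i+1}+k)\mid\mathcal F_i]-\beta_i\big).$$

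*i) If $u_\delta$ attains its minimum, then $\theta_i(\delta)$ is its smallest minimizer.*

*ii) Let $W_i<\infty$, and let $(\hat b_i,\hat\tau_i)$ be given by (6) and (7). Every causal pair $(b_i,\tau_i)$ with $\tau_i\le W_i$ satisfies*

$$\mathbb E\big[\Lambda_i(\hat b_i,\hat\tau_i;\beta_i)-\Lambda_i(b_i,\tau_i;\beta_i)\,\big|\,\mathcal G_{i-1}\big]\le0.$$

*Proof.* The inequality $\gamma_i(\delta+k,W_i-k)\ge\beta_i$ holds exactly when $u_\delta(k')\ge u_\delta(k)$ for all integers $k<k'\le W_i$. The smallest minimizer has this property, and no smaller $k$ does. This proves i).

By (3) and the independence of $U$,

$$\mathbb E[\Lambda_i(b,\tau;\beta_i)-\Lambda_i(b,0;\beta_i)\mid\mathcal G_i]=u_{b+R_i}(\tau).$$

Hence replacing $\tau_i$ by $\theta_i(b_i+R_i)$ changes $\Lambda_i$ by an amount with non-positive conditional mean given $\mathcal G_i$, and therefore also given $\mathcal G_{i-1}$. By (7), the further replacement of $(b_i,\theta_i(b_i+R_i))$ by $(\hat b_i,\hat\tau_i)$ has non-positive conditional mean given $\mathcal G_{i-1}$. ∎

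The next lemma turns a comparison at equal packet numbers into a comparison at equal times.

**Lemma 2.** *Let $\pi,\pi'$ have finite waiting times, with $|\tau_i-\tau_i'|\le W$ for $i\le N$. Put*

$$\Gamma_n=\sum_{i=1}^n\big(\Lambda_i(b_i',\tau_i';0)-\Lambda_i(b_i,\tau_i;0)\big),\qquad q_n=\sum_{i=1}^n(\tau_i-\tau_i').$$

*On every sample path and for every $s\le N$,*

$$J_s(\pi')-J_s(\pi)\le\max_{0\le n\le N}\big(\Gamma_n+M|q_n|\big)+2M(B+W).\tag{12}$$

*Proof.* For $s\le D_1=D_1'$, the left side is zero. Otherwise, choose $n$ with $D_n'\le s<D_{n+1}'$. Then $n\le N$. Put $r'=s-D_n'$ and $r=\min\{r',D_{n+1}-D_n\}$. The lengths of the two $n$-th intervals differ by at most $W$, so $0\le r'-r\le W$. Therefore

$$\begin{aligned}J_s(\pi')-J_{D_n+r}(\pi)&=\Gamma_{n-1}+H(b_n'+T_n+r')-H(b_n+T_n+r)\\&\quad-H(b_n'+T_n)+H(b_n+T_n)\\&\le\Gamma_{n-1}+M(2B+W).\end{aligned}$$

Since $D_n-D_n'=q_{n-1}$, we also have $|J_{D_n+r}(\pi)-J_s(\pi)|\le M(|q_{n-1}|+W)$. Adding the two bounds gives (12). ∎

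We also need a martingale estimate. If $Z_i$ is $\mathcal G_{i+1}$-measurable and $|Z_i|\le a$ for $i\le N$, then

$$\mathbb E\Big[\max_{n\le N}\Big|\sum_{i=1}^n\big(Z_i-\mathbb E[Z_i\mid\mathcal G_{i-1}]\big)\Big|\Big]\le3a\sqrt N.\tag{13}$$

Indeed, the odd terms and the even terms each form a martingale difference sequence with second moments at most $a^2$. Doob's $L^2$ inequality bounds the left side by $2a(\sqrt{\lceil N/2\rceil}+\sqrt{\lfloor N/2\rfloor})\le3a\sqrt N$.

We now prove the theorem. Put $d_i=\tau_i-\hat\tau_i$. This variable is $\mathcal G_i$-measurable, so (8) defines admissible thresholds. Moreover, $\eta_i|d_i|\le M$.

*Step 1: The thresholds are bounded.* The index lies in $[-M,M]$ whenever $w\ge1$. If $\beta_i>M$, then $\hat\tau_i=W_i$ and $d_i\le0$. If $\beta_i<-M$, then $\hat\tau_i=0$ and $d_i\ge0$. Each increment has size at most $M$, so induction gives $|\beta_i|\le2M$.

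*Step 2: The clocks stay close.* Apply the notation of Lemma 2 with $\pi'=\hat\pi$. Since $1/\eta_i$ is non-decreasing, summation by parts gives

$$|q_n|=\Big|\sum_{i=1}^n\frac{\beta_{i+1}-\beta_i}{\eta_i}\Big|\le\frac{4M}{\eta_N},\qquad n\le N.\tag{14}$$

*Step 3: The credits telescope.* Squaring (8) yields

$$-\beta_id_i=\frac{\beta_i^2-\beta_{i+1}^2}{2\eta_i}+\frac{\eta_id_i^2}{2}.$$

Summing by parts and using $0\le\beta_i^2\le4M^2$, we obtain

$$-\sum_{i=1}^n\beta_id_i\le\frac{2M^2}{\eta_N}+\frac12\sum_{i=1}^N\eta_iW_i^2,\qquad n\le N.\tag{15}$$

*Step 4: Combining the estimates.* Let $Z_i=\Lambda_i(\hat b_i,\hat\tau_i;\beta_i)-\Lambda_i(b_i,\tau_i;\beta_i)$. By (3),

$$\Gamma_n=\sum_{i\le n}Z_i-\sum_{i\le n}\beta_id_i.$$

Lemma 1 gives $\mathbb E[Z_i\mid\mathcal G_{i-1}]\le0$, and (4) gives $|Z_i|\le3M(B+W_N)$ for $i\le N$. Thus (13) implies

$$\mathbb E\Big[\max_{0\le n\le N}\sum_{i\le n}Z_i\Big]\le9M(B+W_N)\sqrt N.$$

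Substituting this bound, (14), and (15) into (12) proves (9). The final assertion follows from $\sum_{i\le N}i^{-1/2}\le2\sqrt N$. ∎

## Appendix B: Proof of Theorem 2

We first show that bounded waiting times approach the optimum. Simply truncating long waits would move later packets to different times, which matters on a non-stationary channel. We therefore repay the omitted waiting after subsequent packets.

**Lemma 3.** *Under Condition C, $h_{opt}$ equals the infimum of $\bar J$ over policies whose waiting times have a deterministic finite bound.*

*Proof.* Fix $\pi\in\Pi$ and $\zeta\in(0,1)$. The function $G(n)=H(n)-\ell n$ is $2M$-Lipschitz, and $G(0)=0$. By the definition of $\ell$, there is $K>0$ such that $G(n)\ge-\zeta n-K$ for all $n$. Enlarge $K$ so that, in case (a), $|G(n)|\le\zeta n+K$ for all $n$. In case (b), enlarge it so that $\mathbb E[R_i\mathbf 1\{R_i>K\}]\le\zeta$ for all $i$. Again by the definition of $\ell$, there is an integer $V$ with

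$$V\ge(B+K)/\zeta,\qquad G(V)\le\zeta V.$$

Define a policy $\pi'$ with the same buffer positions as $\pi$. Starting from $q_0=0$, call $i$ *long* if $q_{i-1}+\tau_i\ge V$, and *short* otherwise. Set

$$\tau_i'=\begin{cases}V,&i\text{ long},\\ \tau_i,&i\text{ short},\end{cases}\qquad q_i=q_{i-1}+\tau_i-\tau_i'\in[0,\infty].$$

Then $\pi'$ is causal, $\tau_i'\le V$, and $D_i=D_i'+q_{i-1}$.

Fix $N$. Let $e_i$ and $e_i'$ be the sums of $h(\Delta(t))-\ell$ over the slots $t<N$ of the $i$-th interval under $\pi$ and $\pi'$, respectively. Then

$$J_N(\pi')-J_N(\pi)=\sum_i(e_i'-e_i).$$

A short interval has the same sequence of ages under both policies and occurs $q_{i-1}<V$ slots earlier under $\pi'$. Its uncancelled terms come from slots of $\pi'$ in $[N-V,N)$. Hence all short intervals together contribute at most $2MV$.

A long interval contributes only if it belongs to $I=\{i\text{ long}:D_i'<N\}$. We have

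$$I\subseteq\{1,\ldots,N\},\qquad|I|\le N/V+1,\qquad\sum_{i\in I}T_i\le N.$$

Let $x_i=b_i+T_i$. Let $r_i$ and $r_i'$ count the slots of the $i$-th interval before $N$ under the two policies. Then $e_i'-e_i=G(x_i+r_i')-G(x_i+r_i)$. Since $\sum_ir_i\le N$,

$$-\sum_{i\in I}G(x_i+r_i)\le\zeta(2N+B|I|)+K|I|\le3\zeta N+B+K.\tag{16}$$

In case (a), the same bound holds for $\sum_{i\in I}G(x_i+r_i')$.

In case (b), all but at most one of the intervals in $I$ are complete by time $N$ under $\pi'$. For a complete interval, $x_i+r_i'=V+b_i+R_i+T_{i+1}$, so

$$G(x_i+r_i')\le\zeta V+2M(B+R_i+R_{i+1}).$$

For the incomplete interval, this bound holds after adding $2MV$. Using $R_i\le K+R_i\mathbf 1\{R_i>K\}$, we obtain

$$\begin{aligned}\mathbb E\sum_{i\in I}G(x_i+r_i')&\le\big(\zeta V+2M(B+2K)\big)\Big(\frac NV+1\Big)+4M\zeta N+2MV\\&\le(1+8M)\zeta N+O(1).\end{aligned}\tag{17}$$

In both cases, $\bar J(\pi')\le\bar J(\pi)+(6+8M)\zeta$. Since $\zeta$ is arbitrary, the lemma follows. ∎

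Next we concatenate increasingly good policies, a standard device in average-cost control. A switch can temporarily increase the average error, and the limit superior in (2) would detect this. We randomize the switching times so that any given horizon is unlikely to fall in a transient.

**Lemma 4.** *Under Condition C, for every non-decreasing sequence of positive integers $W_i\to\infty$, there is $\pi^*\in\Pi$ with $\tau_i^*\le W_i$ for all $i$ and $\bar J(\pi^*)=h_{opt}$.*

*Proof.* By Lemma 3, there are policies $\pi_k$, $k\ge1$, with waiting times at most $V_k$ and $\bar J(\pi_k)\le h_{opt}+1/k$. We may take $(V_k)$ non-decreasing. Let $\pi_0$ use $b_i=\tau_i=0$. Split $U$ into two independent uniform seeds, and let all the $\pi_k$ use the first.

Partition the positive integers into consecutive sets $I_1,I_2,\ldots$ with $|I_k|=k$. Choose integers $0=n_0<n_1<\cdots$ such that, for $j\in I_k$,

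$$W_{n_j}\ge V_k,\qquad n_j\ge2kM(B+V_k)(n_{j-1}+1),$$

and $\mathbb E[J_N(\pi_k)]\le(h_{opt}+2/k)N$ for all $N\ge n_j$.

Using the second seed, draw $\sigma_k$ uniformly from $\{n_j:j\in I_k\}$, and put $\sigma_0=1$. For $\sigma_k\le i<\sigma_{k+1}$, let $\pi^*$ use the $i$-th pair of decisions of $\pi_k$. This policy is causal and satisfies $\tau_i^*\le W_i$.

Consider $n_j\le N<n_{j+1}$, where $j\in I_k$ and $k\ge2$. For the indices $n_{j-1}\le i\le N$, the decisions of $\pi^*$ agree with those of $\pi_k$ if $\sigma_k<n_j$, and with those of $\pi_{k-1}$ if $\sigma_k>n_j$. In either case, all waiting times involved up to index $N$ are at most $V_k$.

By (4), each earlier index adds at most $2M(B+V_k)$ to $\Gamma_n+M|q_n|$. Lemma 2 therefore shows that $J_N(\pi^*)$ exceeds the cost of the corresponding policy by at most

$$2M(B+V_k)(n_{j-1}+1)\le N/k.$$

The remaining event $\{\sigma_k=n_j\}$ has probability $1/k$, and on it $J_N(\pi^*)\le MN$. Since $\sigma_k$ is independent of $J_N(\pi_k)$ and $J_N(\pi_{k-1})$,

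$$\frac1N\mathbb E[J_N(\pi^*)]\le\Big(1-\frac1k\Big)\Big(h_{opt}+\frac3{k-1}\Big)+\frac Mk.$$

As $N\to\infty$, we have $k\to\infty$, and the right side tends to $h_{opt}$. ∎

To prove the theorem, set $\alpha_i=\min\{M/\sqrt i,\epsilon_1,\ldots,\epsilon_i\}$. This sequence is non-increasing. It also satisfies $i\alpha_i\to\infty$: for any $K$, all sufficiently large $j\le i$ have $i\epsilon_j\ge j\epsilon_j\ge K$, and $i\epsilon_j\to\infty$ for each of the finitely many other $j$. Define

$$W_i=\Big\lceil\inf_{j\ge i}\sqrt{j\alpha_j/M}\,\Big\rceil,\qquad\eta_i=\frac{\alpha_i}{W_i}.$$

Then $W_i$ is non-decreasing, $W_i\to\infty$, and $1\le W_i\le\lceil i^{1/4}\rceil$. The sequence $\eta_i$ is non-increasing, and

$$\eta_iW_i\le\min\{M,\epsilon_i\},\qquad\eta_iW_i^2\to0,\qquad i\eta_i\ge\frac{i\alpha_i}{1+\sqrt{i\alpha_i/M}}\to\infty.$$

Apply Theorem 1 to the policy $\pi^*$ of Lemma 4. Every term on the right side of (9) is $o(N)$, so $\bar J(\hat\pi)\le\bar J(\pi^*)=h_{opt}$. Finally, (8) gives $|\beta_{i+1}-\beta_i|\le\eta_iW_i\le\epsilon_i$. ∎

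## Appendix C: Proof of Theorem 3

Fix $\beta<\ell$ and omit it from $\Lambda_i$ and $g_i^-$. Define $g_i$ as in (11), with $\mathcal F_i,\mathcal F_{i-1}$ in place of $\mathcal F_i^-,\mathcal F_{i-1}^-$. Put $L=M+|\beta|$.

*Step 1: Minimizers and properties of $\Phi$.* There are $\kappa,K>0$ such that $\kappa n-K\le H(n)-\beta n\le Ln$ for all $n$. By (3),

$$\Lambda_i(b,\tau)-\Lambda_i(b,0)\ge\kappa\tau-K-L(B+R_i+R_{i+1}).$$

Hence, for any $\sigma$-field $\mathcal H$, the function $\tau\mapsto\mathbb E[\Lambda_i(b,\tau)\mid\mathcal H]$ attains its minimum. Every minimizer is at most

$$\kappa^{-1}\,\mathbb E[K+L(B+R_i+R_{i+1})\mid\mathcal H].\tag{18}$$

The variables in (18) are uniformly integrable over $i$ and $\mathcal H$. So are the minimum values, because $|\Lambda_i(b,\tau)|\le L(R_i+R_{i+1}+\tau)$. In particular, $\Phi(\beta)$ is finite. By Lemma 1 i), the uncapped policy with constant threshold $\beta$ is well defined and has uniformly integrable waiting times.

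The number $\Phi(\beta)$ is the minimum of $\mathbb E[\Lambda_1(b,\tau;\beta)]$ over $\mathcal F_0^-$-measurable $b$ and integrable $\mathcal F_1^-$-measurable $\tau$. Each such expectation is affine in $\beta$, with slope at most $-2$. Thus $\Phi$ is concave, continuous, and strictly decreasing on $(-\infty,\ell)$. It is positive for $\beta<-M$.

*Step 2: The finite past suffices asymptotically.* By stationarity, $(g_i,g_i^-)$ has the same law as $(\tilde g_i,g_1^-)$. Here $\tilde g_i$ is formed from $\Lambda_1$ using the $\sigma$-fields

$$\mathcal H_j^i=\sigma(\omega_{1-i},\ldots,\omega_j),\qquad j=0,1,$$

which increase to $\mathcal F_j^-$ as $i\to\infty$.

By martingale convergence, $\mathbb E[\Lambda_1(b,\tau)\mid\mathcal H_1^i]\to\mathbb E[\Lambda_1(b,\tau)\mid\mathcal F_1^-]$ almost surely for every $(b,\tau)$. The corresponding bounds (18) also converge. On almost every path, the minimizers therefore remain in a finite set. The inner minima converge almost surely and, by uniform integrability, in $L^1$.

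Their conditional expectations given $\mathcal H_0^i$ converge in $L^1$, by the contraction property and martingale convergence. Taking a minimum over the finite set $\mathcal B$ preserves this convergence. Hence $\mathbb E|g_i-g_i^-|\to0$.

The sequence $(g_i^-)$ is stationary, ergodic, and integrable. By Birkhoff's theorem, $N^{-1}\max_{n\le N}|\sum_{i\le n}(g_i^--\Phi(\beta))|\to0$ almost surely. This quantity is bounded by the uniformly integrable averages $N^{-1}\sum_{i\le N}|g_i^--\Phi(\beta)|$, so it also converges in $L^1$. Consequently,

$$\mathbb E\Big[\max_{n\le N}\Big|\sum_{i\le n}\big(g_i-\Phi(\beta)\big)\Big|\Big]=o(N).\tag{19}$$

*Step 3: Time averages.* Let $\pi$ have uniformly integrable waiting times, and write $\lambda_i=\Lambda_i(b_i,\tau_i)$. Then $\mathbb E[\lambda_i\mid\mathcal G_{i-1}]\ge g_i$. By Lemma 1 i) and (7), equality holds for the uncapped policy with threshold $\beta$.

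Truncating $\lambda_i$ at level $a$ and applying (13) gives

$$\mathbb E\Big[\max_{n\le N}\Big|\sum_{i\le n}\big(\lambda_i-\mathbb E[\lambda_i\mid\mathcal G_{i-1}]\big)\Big|\Big]\le3a\sqrt N+2N\sup_i\mathbb E\big[|\lambda_i|\mathbf 1\{|\lambda_i|>a\}\big].$$

The $\lambda_i$ are uniformly integrable and $a$ is arbitrary, so the left side is $o(N)$.

Let $n(N)\le N$ be the number of intervals completed by time $N$. The difference between $J_N(\pi)-\beta N$ and $\sum_{i\le n(N)}\lambda_i$ has magnitude at most

$$L\Big(T_1+\max_{i\le N+1}(D_{i+1}-D_i)\Big).$$

Its expectation is $o(N)$, because the interval lengths are uniformly integrable. Together with (19), these estimates give

$$J_N(\pi)-\beta N\ge n(N)\,\Phi(\beta)+\xi_N,\qquad\mathbb E|\xi_N|=o(N),\tag{20}$$

with equality for the uncapped policy with threshold $\beta$.

*Step 4: The optimal value.* Condition C(b) holds. By (20) and Lemma 3, $\Phi(\beta)\ge0$ implies $h_{opt}\ge\beta$. If $\Phi(\beta^*)=0$, the equality case of (20) shows that the threshold $\beta^*$ achieves average error $\beta^*$. This proves i).

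If there is no root below $\ell$, then $\Phi>0$ on $(-\infty,\ell)$, so $h_{opt}\ge\ell$. For the reverse inequality, take $\zeta,K,V$ as in case (b) of Lemma 3, and use $b_i=0$ and $\tau_i=V$. Every interval is long. In the notation of that lemma,

$$J_N-\ell N\le2MT_1+\sum_{i\in I}G(x_i+r_i')+2M\sum_{i\in I}R_i.$$

The last sum has expectation at most $K(N/V+1)+\zeta N\le2\zeta N+K$. By (17), $h_{opt}\le\ell+(1+12M)\zeta$. Letting $\zeta\to0$ proves ii).

Finally, conditioning on an event in $\mathcal F_0$ of positive probability leaves (5)–(7) unchanged on that event. It also preserves uniform integrability and the estimate $\mathbb E|\xi_N|=o(N)$. Step 4 therefore applies under the conditional law. ∎

## Appendix D: Proof of Theorem 4

*Step 1: A policy with average error 6.* Wait one slot after each slow packet, and otherwise do not wait. Then $S_{i+1}-S_i$ equals $2$, $5$, or $11$ for a fast, neutral, or slow packet, respectively. The $k$-th test lasts $22m_k$ slots for either outcome of its coin, so all runs of packets start at deterministic times.

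Within a neutral run, each interval has ages $4,\ldots,8$ and average error $6$. Within a fast run, the ages are $1,2$ and the average is $0$. Within a slow run, the ages are $9,\ldots,19$ and the average is $12$. Since the coins are fair, $\mathbb E[J_N]=6N+O(k)$ when $N$ lies in block $k$. Hence $h_{opt}\le6$.

*Step 2: A lower bound for every policy.* Fix a large $k$, and put $m=m_k$ and $N=10m$. Let $a>m$ be the index of the first packet of the $k$-th test. We have $S_a\ge5m$. Set

$$u=\min\{S_a,N\},\qquad r=N-u\in[0,5m].$$

The variables $a$, $S_a$, and $r$ are functions of $U$ and the earlier coins. They are therefore independent of the $k$-th coin.

Over the first $s$ slots of the interval of a neutral packet, the table for $h$ gives $\sum(h-6)\ge6(s-5)$. Over the first $s$ slots of any interval, $\sum(h-6)\ge6s-84$, because $h\le13$ and $\sum_{\delta\ge1}(13-h(\delta))=84$. Block $k$ contains $m$ neutral packets, and at most $12\sum_{j<k}m_j=o(m)$ packets precede it. Thus, uniformly over sample paths,

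$$\sum_{t<u}\big(h(\Delta(t))-6\big)\ge6(u-5m)-o(m)=6(5m-r)-o(m).\tag{21}$$

At most $5m/2+1$ fast packets, or $m/2+1$ slow packets, are submitted in $[u,N)$. Each belongs to the test and is followed by a packet of the same type. Apart from at most nine slots before $D_a$, the slots of $[u,N)$ lie in the intervals of these packets.

Let $\mu=0$ for a fast test and $\mu=12$ for a slow test. Call the sum of $h-\mu$ over a set of slots its *excess*. The first $s$ slots of a fast interval have excess at least $(s-2)^+$. The first $s$ slots of a slow interval have excess $s$ if $s\le10$, and $s-11$ if $s\ge11$.

Hence the total excess $\Xi$ of the test intervals before time $N$ is non-negative. By independence, $\mathbb E[\mu r]=6\,\mathbb E[r]$. Combining this with (21) gives

$$\mathbb E[J_N]-6N\ge\mathbb E\big[6(5m-r)+\Xi\big]-o(m).\tag{22}$$

The variable inside the expectation on the right is non-negative. Letting $k\to\infty$ proves $h_{opt}=6$.

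*Step 3: Slowly moving thresholds incur a loss.* Consider an index-based threshold policy and a test packet $i$ submitted before $N$.

- If the packet is fast, its index at $A_i$ is $\gamma_i(2,W_i)\le h(3)=1$. Hence $\beta_i>1$ forces $\tau_i\ge1$.
- If the packet is slow, its index at $A_i$ is $\gamma_i(10,W_i)=h(19)=2$. Hence $\beta_i\le2$ forces $\tau_i=0$.

In either of these two situations, a complete interval has excess at least one third of its length. An initial part of length $s$ has excess at least $s/3-1$.

Let $\Omega_1$ be the event that the test is fast and $\beta_a>3/2$, or that it is slow and $\beta_a\le3/2$. The threshold $\beta_a$ is a function of $U$ and the earlier coins, so $\mathbb P(\Omega_1)=1/2$. Let

$$\Omega_2=\{|\beta_i-\beta_a|\le1/2\ \text{ for all }a\le i\le a+\rho m\}.$$

Under either hypothesis of the theorem, there is $\rho\in(0,1]$, independent of $k$, such that $\mathbb P(\Omega_2)\ge3/4$ for all large $k$. If the thresholds converge almost surely, take $\rho=1$. Otherwise, choose $K\ge1$ with $\mathbb P(\sup_ii|\beta_{i+1}-\beta_i|\le K)\ge3/4$, and take $\rho=1/(2K)$.

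The event $\Omega_1\cap\Omega_2$ has probability at least $1/4$. On this event, every packet $a\le i\le a+\rho m$ submitted before $N$ is in one of the two situations above. Their intervals cover at least $\min\{r,\rho m\}-9$ slots before $N$, so

$$\Xi\ge\tfrac13\min\{r,\rho m\}-4.$$

If $r<\rho m$, then $6(5m-r)\ge24m$. Thus, for every value of $r$, we have $6(5m-r)+\Xi\ge\rho m/3-4$ on $\Omega_1\cap\Omega_2$. By (22),

$$\mathbb E[J_N]-6N\ge\frac{\rho m}{12}-o(m).$$

Since $N=10m$, it follows that $\bar J\ge6+\rho/120>6$. ∎
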